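\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dn}{\mathbf{d}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\kp}{k_{\rm p}}
\newcommand{\kd}{k_{\rm d}}
\newcommand{\ki}{k_{\rm i}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Homogeneous PID Control of the Double Integrator: a Norm for Which the Routh--Hurwitz Condition Is Exact at Every Degree in $[-1/2,1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A homogeneous Proportional-Integral-Derivative (hPID) controller multiplies the gains of a linear PID by powers of a homogeneous norm of the error and its derivative. For the double integrator with a constant disturbance, Luna, Chairez and Polyakov showed that this transformation preserves stability if the homogeneity degree $\mu$ is close enough to zero. This paper removes the smallness assumption by an explicit choice of the norm. For positive gains, we take the norm whose unit sphere is an ellipse $\ki\epsilon^2+\kd\dot\epsilon^2=\mathrm{const}$. Then, for every $\mu\in[-1/2,1)$, the hPID loop is globally asymptotically stable if and only if the linear loop is. Stability persists for all norms whose $\mu$-th power is close to that of this norm, which recovers the small-degree theorem. Some restriction on the norm is necessary: for every nonzero degree in this range and all positive gains, there is a norm that makes the loop unstable. Finally, combining two degrees turns any stabilizing linear PID into a fixed-time regulator that exactly rejects Lipschitz disturbances with a known Lipschitz bound, provided that one scaling parameter is large enough.
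\end{abstract}

\section{Introduction}

The Proportional-Integral-Derivative (PID) controller is the standard regulator for mechanical systems. For the double integrator, which models a robot joint after feedback linearization, its stability is settled by the Routh--Hurwitz criterion: positive gains $\kp,\kd,\ki$ are stabilizing exactly when
\begin{equation}\label{eq:RH}
\ki<\kp\kd .
\end{equation}
The convergence is then exponential. Homogeneous systems can converge faster. An asymptotically stable homogeneous system reaches the origin in finite time if its degree is negative, and it reaches any neighborhood of the origin in a uniformly bounded time if its degree is positive \cite{BB}, \cite{Pol}. This motivates the search for homogeneous PID (hPID) controllers that reuse the gains of a tuned linear one.

Homogeneous integral control with fractional powers was applied to robots in \cite{Nak}. Moreno \cite{Mor} used a discontinuous integrand to reject Lipschitz disturbances in finite time; his proof selects some gains sufficiently large and the integral gain sufficiently small. Designs based on the canonical homogeneous norm, including upgrades of linear regulators, are developed in \cite{Pol}, \cite{WPZ}, \cite{ZPZ}.

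The closest result is due to Luna, Chairez and Polyakov \cite[Theorem 1]{LCP}. They study the control law \eqref{eq:hPID} below, whose canonical-norm version they attribute to a 2023 paper of Zhou et al. They prove that, for an arbitrary homogeneous norm, \eqref{eq:RH} implies global asymptotic stability when the degree $\mu$ is close enough to zero. Their argument is a perturbation of the linear case. It gives no information at a prescribed degree, and it gives no necessary condition.

The contributions of this paper, all for the scalar second-order error model with positive gains, are as follows:
\begin{itemize}
\item For an explicit norm determined by the ratio $\ki/\kd$, condition \eqref{eq:RH} is necessary and sufficient for global asymptotic stability at every degree $\mu\in[-1/2,1)$ (Theorem \ref{thm:main}). This is the whole range in which the controller is defined and its integrand is locally bounded.
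\item Under \eqref{eq:RH}, stability is robust, uniformly for degrees in $[-1/2,\nu]$ with $\nu<1$ (Theorem \ref{thm:rob}). This yields a sufficient condition on a general norm that contains the theorem of \cite{LCP} (Corollary \ref{cor:norm}). At no nonzero degree can all norms be allowed (Theorem \ref{thm:bad}).
\item A two-degree version of the controller, with any gains satisfying \eqref{eq:RH} and a large enough scaling parameter, gives fixed-time regulation under Lipschitz disturbances and model errors of prescribed polynomial growth (Corollary \ref{cor:fix}).
\end{itemize}
The criterion of Theorem \ref{thm:main} is explicit. The constants in Theorem \ref{thm:rob} and its corollaries come from a compactness argument and are not computed.

Our Lyapunov function is the maximum of the norm along an auxiliary curve. At $\mu=0$ its square is a classical quadratic form of the kind used for third-order equations by Barbashin \cite{Bar}. Zhao, Zhu and Guo \cite{ZZG} recently used similar coordinates, and a Lyapunov function defined by a different maximization, to obtain exact Routh--Hurwitz criteria for linear PID control of nonlinear plants. Their third-order stability theorem requires a $C^1$ vector field whose Jacobian is Hurwitz everywhere, including the origin, so it does not cover a homogeneous loop of nonzero degree. The contraction-and-rescaling argument for Theorem \ref{thm:rob} follows an idea of Levant \cite{Lev}. The use of two degrees for fixed-time convergence is taken from Andrieu, Praly and Astolfi \cite{APA}.

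Section II recalls the required notions of homogeneity. Section III defines the controller and proves the stability results. Section IV applies them to the error model of a manipulator joint, and Section V concludes.

\section{Preliminaries on homogeneity}

\subsection{Dilations}
For $\mu\in[-1/2,1)$ we use the weighted dilations
\[
\dn(s)=\diag\big(e^{(1-\mu)s},e^{s}\big),\qquad
\tilde\dn(s)=\diag\big(e^{(1-\mu)s},e^{s},e^{(1+\mu)s}\big),\qquad s\in\R,
\]
in $\R^2$ and $\R^3$, respectively.

\subsection{Homogeneous norms}
A \textit{$\dn$-homogeneous norm} is a continuous positive definite function $\|\cdot\|_{\dn}$ on $\R^2$ such that $\|\pm\dn(s)\xi\|_{\dn}=e^s\|\xi\|_{\dn}$. It is determined by its unit sphere. If the unit sphere is the ellipse $\xi^\top P\xi=1$ with a diagonal matrix $P\succ0$, one obtains the \textit{canonical homogeneous norm} induced by $P$ \cite{Pol}.

\subsection{Homogeneous systems}
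A system $\dot x=g(x)$ in $\R^3$ is \textit{$\tilde\dn$-homogeneous of degree $\mu$} if $g(\tilde\dn(s)x)=e^{\mu s}\tilde\dn(s)g(x)$. In that case $\tilde\dn(s)x(e^{\mu s}t)$ is a solution whenever $x(t)$ is. A globally asymptotically stable system is called
\begin{itemize}
\item \textit{finite-time stable} if every solution vanishes after a finite time;
\item \textit{nearly fixed-time stable} if, for each neighborhood of the origin, all solutions stay in it after a common finite time;
\item \textit{fixed-time stable} if all solutions vanish after a common finite time.
\end{itemize}

\section{Homogeneous PID control}

\subsection{Design of hPID}
Consider the error model and the controller of \cite{LCP},
\begin{gather}
\ddot\epsilon=u+p,\qquad p=\mathrm{const},\label{eq:model}\\
u=-\kp w^2\epsilon-\kd w\dot\epsilon-\ki\int w^3\epsilon\,dt,\qquad w=\|\xi\|_{\dn}^{\mu},\quad \xi=(\epsilon,\dot\epsilon)^\top .\label{eq:hPID}
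\end{gather}
Throughout, $\kp,\kd,\ki>0$; these are the negatives of the gains in \cite{LCP}. With $x_1=\epsilon$, $x_2=\dot\epsilon$ and $x_3=p-\ki\int w^3\epsilon\,dt$, the closed loop is
\begin{equation}\label{eq:loop}
\dot x_1=x_2,\qquad \dot x_2=-\kp w^2x_1-\kd wx_2+x_3,\qquad \dot x_3=-\ki w^3x_1 .
\end{equation}
It is $\tilde\dn$-homogeneous of degree $\mu$. For $\mu\ge1$ the group $\dn$ is not a dilation, and for $\mu<-1/2$ the integrand $w^3x_1$ is unbounded near $\xi=\zero$.

Put
\[
\omega=\sqrt{\ki/\kd},\qquad \kappa=\kp-\omega^2,\qquad
\mathcal E_h=\{\xi:\ \omega^2x_1^2+x_2^2=h^2\},\quad h>0 .
\]
Condition \eqref{eq:RH} means $\kappa>0$. We call a $\dn$-homogeneous norm \textit{matched} if its unit sphere is one of the ellipses $\mathcal E_h$.

It is convenient to treat a larger family of gains $w$. Fix $\nu\in[1/2,1)$ and let $\Sigma_\nu$ be the set of functions
\[
\sigma(r)=\alpha_1r^{\mu_1}+\alpha_2r^{\mu_2},\qquad \alpha_1,\alpha_2\ge0,\quad \alpha_1+\alpha_2>0,\quad \mu_1,\mu_2\in[-1/2,\nu].
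\]
For these functions $\eta(r):=r\sigma'(r)/\sigma(r)\in[-1/2,\nu]$, and hence
\begin{equation}\label{eq:growth}
\lambda^{-1/2}\le\sigma(\lambda r)/\sigma(r)\le\lambda^{\nu}\qquad\text{for }\lambda\ge1,\ r>0 .
\end{equation}
In particular, $r/\sigma(r)$ and $\psi(r):=r\sigma(r)$ extend to increasing homeomorphisms of $[0,\infty)$, and $r\sigma(r)^2$ is nondecreasing. For $\xi\neq\zero$ define $N=N(\xi)>0$ and $w$ by
\begin{equation}\label{eq:N}
\omega^2\sigma(N)^2x_1^2+x_2^2=N^2,\qquad w=\sigma(N),
\end{equation}
and set $N(\zero)=0$. After division by $N^2$, the left side of the first equation decreases from $\infty$ to $0$ with a negative derivative in $N$. So $N$ is well defined, continuous, and smooth for $\xi\ne\zero$.

If $\sigma(r)=(r/h)^\mu$, then $N/h$ is the matched norm with unit sphere $\mathcal E_h$, and \eqref{eq:N} gives exactly the hPID \eqref{eq:hPID}. For example, $\mu=1/2$ and $h=1$ give
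\[
N=\tfrac12\Big(\omega^2x_1^2+\sqrt{\omega^4x_1^4+4x_2^2}\Big).
\]
We measure the size of the full state by the continuous, positive definite and proper function
\[
\varrho(x)=\max\{N(\xi),\psi^{-1}(|x_3|)\}.
\]

\subsection{Solutions and scaling}
Besides the nominal system \eqref{eq:loop}, \eqref{eq:N}, we consider the perturbed system
\begin{equation}\label{eq:pert}
\dot x_1=x_2,\qquad \dot x_2=-\kp\theta^2w^2x_1-\kd\theta wx_2+x_3+f,\qquad \dot x_3=-\ki\theta^3w^3x_1+\dot p ,
\end{equation}
where $w$ is given by \eqref{eq:N} and $\theta,f,\dot p$ are measurable functions of time with
\begin{equation}\label{eq:size}
|\ln\theta(t)|\le\Delta,\qquad |f(t)|\le\Delta\,\psi(N(\xi(t))),\qquad|\dot p(t)|\le L .
\end{equation}
By \eqref{eq:N},
\begin{equation}\label{eq:bounds}
|x_1|\le\frac{N}{\omega\sigma(N)},\qquad |wx_2|\le\psi(N),\qquad|w^2x_1|\le\frac{\psi(N)}{\omega},\qquad|w^3x_1|\le\frac{N\sigma(N)^2}{\omega}.
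\end{equation}
Thus $wx_2$ and $w^2x_1$ extend continuously by zero to $\xi=\zero$. The term $w^3x_1$ is locally bounded, but it is discontinuous there if the exponent $-1/2$ is present.

A \textit{solution} is a locally absolutely continuous function that satisfies the first two equations almost everywhere, and the third almost everywhere on $\{t:\xi(t)\ne\zero\}$. This includes all classical and all Filippov solutions. The latter exist locally because the right side is measurable and locally bounded \cite{Fil}. Our stability statements concern all solutions. We use two consequences of the definition.
\begin{itemize}
\item Almost everywhere on $\{t:\xi(t)=\zero\}$ we have $\dot x_2=0$, hence $x_3=0$, hence $\dot x_3=0$. So \eqref{eq:bounds} gives a Lipschitz bound for every bounded solution, and a bounded nominal solution can be continued to all $t\ge0$.
\item For a nominal solution, $x_2$ is $C^1$. So an instant with $\xi=\zero$ and $x_3\neq0$ is an isolated zero of $\xi$.
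\end{itemize}

For $R>0$, the substitution
\begin{equation}\label{eq:scale}
x_1=\frac{R}{\sigma(R)}\hat x_1,\quad x_2=R\hat x_2,\quad x_3=\psi(R)\hat x_3,\quad \hat t=\sigma(R)t,\quad\hat\sigma(r)=\frac{\sigma(Rr)}{\sigma(R)}
\end{equation}
preserves the form of \eqref{eq:pert}, the gains and $\Delta$. It divides $N$ and $\varrho$ by $R$, and it divides $L$ by $R\sigma(R)^2$. The new function $\hat\sigma\in\Sigma_\nu$ is \textit{normalized}, meaning that $\hat\sigma(1)=1$.

\begin{lemma}\label{lem:comp}\itshape
Let $x^n$ be solutions of \eqref{eq:pert}, \eqref{eq:size} on $[0,T_n]$, with normalized $\sigma_n\in\Sigma_\nu$, $\Delta_n\to0$, $L_n\to0$ and $T_n\to T<\infty$. Extend $x^n$ as a constant beyond $T_n$, and let $\varrho_n$ correspond to $\sigma_n$. If $\varrho_n(x^n)$ is uniformly bounded, then a subsequence converges uniformly to a function $x$ that is a nominal solution on $[0,T]$ for some normalized $\sigma\in\Sigma_\nu$. Along this subsequence, $\varrho_n(x^n)\to\varrho(x)$ uniformly.
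\end{lemma}
\textbf{Proof.} The parameters of normalized functions form a compact set, since $\alpha_1+\alpha_2=1$. So we may assume that they converge. The functions $N$ and $\psi^{-1}$ are defined by strictly monotone equations, so they are jointly continuous in the parameters and their arguments. The same then holds for $\varrho$, for $wx_2$ and $w^2x_1$ by \eqref{eq:bounds}, and for $w^3x_1$ on $\xi\ne\zero$. The functions $x^n$ are uniformly bounded and uniformly Lipschitz, so a subsequence converges uniformly. We pass to the limit in the integral form of the first two equations on $[0,T]$, and in that of the third on each compact interval where the limit has $\xi\neq\zero$. \eop

\subsection{Stability of hPID}

\begin{theorem}\label{thm:main}\itshape
Let $\kp,\kd,\ki>0$ and $\mu\in[-1/2,1)$, and let the norm in \eqref{eq:hPID} be matched. Then the closed loop \eqref{eq:loop}
\begin{enumerate}
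\item is globally asymptotically stable if $\ki<\kp\kd$;
\item has nonconstant periodic solutions in every neighborhood of the origin if $\ki=\kp\kd$;
\item has unbounded solutions starting in every neighborhood of the origin if $\ki>\kp\kd$.
\end{enumerate}
The same holds for \eqref{eq:loop}, \eqref{eq:N} with any $\sigma\in\Sigma_\nu$.
\end{theorem}

It suffices to prove the last sentence, since we may take $\nu\ge\mu$. We first construct a Lyapunov function. For $\xi\neq\zero$ put
\[
F=x_3-\kd wx_2,\qquad G=F-\kappa w^2x_1,\qquad c=\omega wx_1/N\in[-1,1].
\]
Then $\dot x_2=G-\omega^2w^2x_1$ and $\dot w=\eta w\dot N/N$, where $\eta=\eta(N)$. Differentiating \eqref{eq:N} gives
\begin{equation}\label{eq:Ndot}
(1-\eta c^2)N\dot N=x_2G .
\end{equation}
Next, $\dot F=-\ki w^3x_1-\kd w(G-\omega^2w^2x_1)-\kd x_2\dot w$. The terms with $w^3x_1$ cancel because $\kd\omega^2=\ki$; this is the reason for matching the norm. Using \eqref{eq:Ndot} and $x_2^2/N^2=1-c^2$, we obtain
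\begin{equation}\label{eq:Fdot}
\dot F=-aG,\qquad a=\kd w\,\frac{1+\eta(1-2c^2)}{1-\eta c^2}>0 .
\end{equation}
Positivity follows from $|\eta|<1$.

We now freeze $F$ and read \eqref{eq:Ndot} as an equation for $N$ as a function of $x_1$. To extend it beyond $|c|\le1$, fix a smooth even function $\chi:\R\to[0,\nu^{-1/2}]$ with $\chi(c)=c^2$ for $|c|\le1$. On $\Omega=\{(y,r,F)\in\R^3:r>0\}$ define
\[
c(y,r)=\frac{\omega\sigma(r)y}{r},\qquad D(y,r)=1-\eta(r)\chi(c(y,r)),\qquad G(y,r,F)=F-\kappa\sigma(r)^2y .
\]
Then $d_0\le D\le2$ with $d_0=1-\sqrt\nu>0$. The auxiliary equation is
\begin{equation}\label{eq:aux}
\frac{dr}{dy}=H(y,r,F):=\frac{G(y,r,F)}{rD(y,r)},\qquad F=\mathrm{const}.
\end{equation}
It is invariant under $(y,F)\mapsto(-y,-F)$. It is also invariant under \eqref{eq:scale} if $y,r,F$ are scaled like $x_1,x_2,x_3$.

For $z=(y_0,r_0,F)\in\Omega$, let $\Phi(y;z)$ be the maximal solution of \eqref{eq:aux} with $\Phi(y_0;z)=r_0$, and let $g(y)=G(y,\Phi(y;z),F)$. At any zero of $g$ we have $\Phi'=0$, and therefore
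\begin{equation}\label{eq:trans}
g'=-\kappa\,\sigma(\Phi)^2 .
\end{equation}
If $\kappa\ne0$, all zeros of $g$ have nonzero slopes of the same sign, so there is at most one. Let $\Omega_*$ be the set of $z$ for which this zero $y_*(z)$ exists, and put
\[
W(z)=\Phi(y_*(z);z),\qquad z(x)=(x_1,\,N(\xi),\,x_3-\kd wx_2).
\]
By \eqref{eq:trans}, $W$ is the maximum of $\Phi$ if $\kappa>0$ and its minimum if $\kappa<0$.

\begin{lemma}\label{lem:mono}\itshape
Let $\kappa\ne0$. Then $\Omega_*$ is open and $W$ is smooth on it. Along a nominal solution, $\kappa W(z(x(t)))$ is strictly decreasing on every interval where $\xi\neq\zero$ and $z(x)\in\Omega_*$.
\end{lemma}
\textbf{Proof.} The first claim follows from \eqref{eq:trans}, the smooth dependence of $\Phi$ on $z$, and the implicit function theorem. Since $W$ is constant along solutions of \eqref{eq:aux}, we have $\partial_yW+H\partial_rW=0$. Since $\Phi'(y_*)=0$, the variational equation gives
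\[
\partial_FW(z)=\int_{y_0}^{y_*}\frac{1}{\Phi D}\exp\Big(\int_y^{y_*}\partial_rH\,d\tilde y\Big)dy ,
\]
with the integrands evaluated along $\Phi$. So $\partial_FW$ has the sign of $y_*-y_0$, which by \eqref{eq:trans} is the sign of $\kappa G(z)$. Along a nominal solution, $\dot x_1=x_2$ and $\dot N=Hx_2$ by \eqref{eq:Ndot}. Hence \eqref{eq:Fdot} yields
\[
\kappa\dot W=-a\,\kappa G\,\partial_FW\le0,
\]
with equality only where $G=0$.

Suppose that $G=0$ on a time interval. By \eqref{eq:Ndot} and \eqref{eq:Fdot}, $N$ and $F$ are constant there. Then $x_1=F/(\kappa w^2)$ is constant, so $x_2=0$ and $0=\dot x_2=-\omega^2w^2x_1$. This contradicts $\xi\ne\zero$. \eop

\begin{lemma}\label{lem:V}\itshape
Let $\kappa>0$. Then $\Omega_*=\Omega$, the function $V(x)=W(z(x))$ extends continuously to $\R^3$, and
\begin{equation}\label{eq:sandwich}
C_0^{-1}\varrho(x)\le V(x)\le C_0\,\varrho(x),
\end{equation}
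where $C_0\ge1$ depends only on the gains and $\nu$.
\end{lemma}
\textbf{Proof.} \textit{Step 1: existence of $y_*$ and the upper bound.} Suppose first that
\begin{equation}\label{eq:box}
\sigma(1)=1,\qquad|y_0|\le1/\omega,\qquad r_0\le1,\qquad|F|\le M:=1+\kd .
\end{equation}
If $G(z)=0$, then $W=r_0$. Otherwise we may assume $G(z)>0$ by symmetry. Let $[y_0,y_1)$ be the maximal interval on which $\Phi$ exists and $g>0$. There $\Phi$ is increasing. Put $m=\max\{1,\Phi\}$, and note that $r^{-1}\le\sigma(r)^2\le r^2$ for $r\ge1$ by \eqref{eq:growth}.

The part of the interval with $y\le0$ has length at most $1/\omega$. On it, $(m^2)'\le2(M+\kappa m^2/\omega)/d_0$ almost everywhere. So $m\le C'$ there, with $C'\ge1$ depending only on the gains and $\nu$. For $y\ge0$ we have $g\le M$, so $m^2\le C'^2+2My/d_0$. If also $\Phi\ge1$, then $g>0$ implies $y\le M\Phi/\kappa$, and thus
\[
\Phi^2\le C'^2+\frac{2M^2}{\kappa d_0}\Phi .
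\]
It follows that $r_0\le\Phi\le C''$ on $[y_0,y_1)$, with $C''$ depending only on the gains and $\nu$. Now $\sigma(\Phi)$ is bounded away from zero, so $g>0$ forces $y_1<\infty$. The solution therefore extends past $y_1$, and $g(y_1)=0$. Thus $z\in\Omega_*$ and $W(z)\le C''$.

Any $z\in\Omega$ is brought into \eqref{eq:box} by scaling with a large $R$, so $\Omega_*=\Omega$. For $z=z(x)$, the choice $R=\varrho(x)$ suffices by \eqref{eq:bounds}. This gives $V\le C''\varrho$ for $\xi\ne\zero$.

\textit{Step 2: the lower bound.} Let $\delta=\min\{\omega/(4\kappa),1/(4\omega)\}$. Suppose that
\[
|c(y_0,r_0)|\le1,\qquad r_0<R,\qquad\psi(R)\le\delta F .
\]
In the region $Q=\{(y,r):0<r\le R,\ |c(y,r)|\le2\}$ we have $\kappa\sigma^2|y|=\kappa|c|\psi(r)/\omega\le F/2$, so $G\ge F/2$. Follow the curve from $(y_0,r_0)$ in the direction of increasing $y$. While it is in $Q$, it is a graph $y(r)$ with
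\begin{equation}\label{eq:inv}
0<\frac{dy}{dr}=\frac{rD}{G}\le\frac{4r}{F}.
\end{equation}
Hence $|y|\le|y_0|+2r^2/F$. Since $\sigma(r)/r$ decreases, this gives $|c|\le1+2\omega\psi(r)/F\le3/2$. So the curve stays in $Q$ until $r=R$, and $W\ge R$.

We deduce that $\psi(V)\ge\delta|F|$ whenever $\xi\ne\zero$. If $\psi(N)\ge\delta|F|$, this follows from $V\ge N$. Otherwise we apply the previous paragraph with $R=\psi^{-1}(\delta|F|)$, using symmetry if $F<0$. With $K=1+\kd+1/\delta$, \eqref{eq:bounds} and \eqref{eq:growth} now give
\[
|x_3|\le|F|+\kd\psi(N)\le K\psi(V)\le\psi(K^2V).
\]
Therefore $\varrho\le K^2V$.

\textit{Step 3: continuity at $\xi=\zero$.} It suffices to show that $V(x^n)$ converges whenever $x^n\to(0,0,\bar F)^\top$ with $\xi^n\neq\zero$. For $\bar F=0$ this follows from Step 1, so by symmetry let $\bar F>0$. Write $z(x^n)=(x_1^n,r_n,F_n)$; then $r_n\to0$ and $F_n\to\bar F$. Fix $R>0$ with $\psi(R)\le\delta\bar F/2$. For large $n$, Step 2 gives solutions $y_n(r)$ of $dy/dr=rD/G$ on $[r_n,R]$ with graphs in $Q$. On $Q\times[\bar F/2,2\bar F]$ there is a constant $A$ with
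\[
|\partial_y(rD/G)|\le A\big(\sigma(r)+r\sigma(r)^2\big),\qquad|\partial_F(rD/G)|\le A .
\]
The first bound is integrable on $(0,R]$, because $\sigma(r)=O(r^{-1/2})$ as $r\to0$. At $\bar r=\max\{r_n,r_j\}$, the definition of $Q$ gives $|y_n-y_j|\le4\bar r/(\omega\sigma(\bar r))$. By Gronwall's inequality,
\[
|y_n(R)-y_j(R)|\le A'\big(\bar r/\sigma(\bar r)+|F_n-F_j|\big),
\]
with $A'$ independent of $n$ and $j$. So $y_n(R)$ converges, and so does $V(x^n)=W(y_n(R),R,F_n)$. The bounds \eqref{eq:sandwich} extend to $\xi=\zero$ by continuity. \eop

\textbf{Proof of Theorem \ref{thm:main}.} \textit{Case $\kappa>0$.} On a compact interval where $x\ne\zero$, the function $\xi$ has finitely many zeros. By Lemmas \ref{lem:mono} and \ref{lem:V}, $V(x(t))$ is strictly decreasing on such an interval. Since $V$ is continuous and positive definite, it follows that no solution leaves the origin. Hence $V(x(t))$ never increases, and
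\begin{equation}\label{eq:stab}
\varrho(x(t))\le C_1\varrho(x(s))\qquad\text{for }t\ge s,\qquad C_1=C_0^2 .
\end{equation}
This proves Lyapunov stability and forward completeness.

Let $V_\infty=\lim_{t\to\infty}V(x(t))$, and normalize $\sigma$ by scaling. By Lemma \ref{lem:comp} with $\sigma_n=\sigma$, a subsequence of the shifts $x(n+\cdot)$ converges on $[0,1]$ to a solution of the same system with $V\equiv V_\infty$. By strict decrease, this solution is zero. So $V_\infty=0$ and $x(t)\to\zero$.

\textit{Case $\kappa=0$.} For any $r>0$ put $w=\sigma(r)$. The functions
\[
x_1=\frac{r}{\omega w}\cos(\omega wt),\qquad x_2=-r\sin(\omega wt),\qquad x_3=\kd wx_2
\]
satisfy $N\equiv r$ and solve \eqref{eq:loop}. They tend uniformly to zero as $r\to0$.

\textit{Case $\kappa<0$.} Fix $r_1>0$. We claim that $S=\{z\in\Omega_*:W(z)\ge r_1\}$ is closed in $\Omega$. Let $z_n=(y_n,r_n',F_n)\in S$ converge to $z\in\Omega$. Then $r_1\le W(z_n)\le r_n'$, so $y_*(z_n)=F_n/(\kappa\sigma(W(z_n))^2)$ is bounded. The arcs of \eqref{eq:aux} between $y_n$ and $y_*(z_n)$ are monotone, so they lie in one compact subset of $\{r\ge r_1\}$. A subsequence converges to an arc that starts at $z$ and ends at a zero of $g$ with $r\ge r_1$. This proves the claim.

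Choose $x(0)$ with $N=r_1$ and $G=0$. Then $z(x(0))\in S$, and $x(0)\to\zero$ as $r_1\to0$ by \eqref{eq:bounds}. The set $\Omega_*$ is open, $S$ is closed in $\Omega$, $N\ge W$, and $W$ increases by Lemma \ref{lem:mono}. So $z(x(t))\in S$ and $N\ge r_1$ for as long as the solution exists. If the solution were bounded, it would exist for all $t\ge0$ and $W$ would have a finite limit. By Lemma \ref{lem:comp}, a subsequence of its shifts would converge to a solution with $z(x)\in S$ and $W$ constant. This contradicts Lemma \ref{lem:mono}. \eop

Theorem \ref{thm:main} has two consequences for tuning with a matched norm:
\begin{itemize}
\item the degree can be chosen independently of the gains, however close these are to the boundary of \eqref{eq:RH};
\item the gain margin of the linear PID is preserved exactly. For the plant $\ddot\epsilon=bu+p$ with an unknown constant $b>0$, the ratio $\ki/\kd$ is unchanged. The loop is therefore globally asymptotically stable if and only if $b>\ki/(\kp\kd)$.
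\end{itemize}

\subsection{Convergence rate and robustness of hPID}

\begin{theorem}\label{thm:rob}\itshape
Let positive gains satisfy \eqref{eq:RH}, and let $\nu\in[1/2,1)$. There are $C,\gamma,\Delta>0$, depending only on the gains and $\nu$, with the following property. For every $\sigma\in\Sigma_\nu$ and $L\ge0$, every solution of \eqref{eq:pert}, \eqref{eq:size} satisfies
\begin{equation}\label{eq:est}
\varrho(x(t))\le C\max\{\zeta(t),r_L\}
\end{equation}
for all $t\ge0$ at which it is defined. Here $\dot\zeta=-\gamma\psi(\zeta)$, $\zeta\ge0$, $\zeta(0)=\varrho(x(0))$, and $r_L=\inf\{r>0:\Delta\, r\sigma(r)^2\ge L\}\in[0,\infty]$.
\end{theorem}
\textbf{Proof.} Suppose first that $\sigma$ is normalized and $\varrho(x(0))\le1$. There is $T>0$, independent of $\sigma$, such that all nominal solutions satisfy $\varrho(x(T))\le1/4$. Otherwise, by \eqref{eq:stab}, for each $n$ some nominal solution with a normalized $\sigma_n$ would satisfy $1/(4C_1)\le\varrho_n\le C_1$ on $[0,n]$. Lemma \ref{lem:comp} and a diagonal argument would give a nominal solution that does not tend to zero, contrary to Theorem \ref{thm:main}.

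Next, there is $\Delta>0$, independent of $\sigma$, such that for $L\le\Delta$ all perturbed solutions satisfy
\[
\varrho(x(t))\le2C_1\ \text{ on }[0,T],\qquad\varrho(x(T))\le1/2,
\]
wherever they are defined. Otherwise, take counterexamples with $\Delta_n\to0$. Stop each at the first time $\varrho_n=2C_1$, or at $T$ if there is no such time in $[0,T]$. By Lemma \ref{lem:comp}, there is a nominal solution with $\varrho(x(0))\le1$ that either reaches $\varrho=2C_1$ or has $\varrho(x(T))\ge1/2$. Both are impossible.

Now let $\sigma\in\Sigma_\nu$ and $L\ge0$ be arbitrary, with $r_L<\infty$. If $R>r_L$, then $L\le\Delta R\sigma(R)^2$. The scaling \eqref{eq:scale} therefore gives
\begin{equation}\label{eq:half}
\varrho(x(s))\le R\ \Longrightarrow\ \varrho(x(t))\le2C_1R\ \text{ on }\Big[s,s+\frac{T}{\sigma(R)}\Big]\quad\text{and}\quad\varrho\Big(x\Big(s+\frac{T}{\sigma(R)}\Big)\Big)\le\frac R2 .
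\end{equation}
Put $R_j=2^{-j}\varrho(x(0))$, $t_0=0$ and $t_{j+1}=t_j+T/\sigma(R_j)$, as long as $R_j>r_L$. By \eqref{eq:half}, $\varrho(x(t_j))\le R_j$.

Let $\gamma=\ln2/(\sqrt2\,T)$. On $[R_{j+1},R_j]$ we have $\sigma\le\sqrt2\,\sigma(R_j)$ by \eqref{eq:growth}, so $\zeta$ needs time at least $T/\sigma(R_j)$ to cross this interval. Thus $\zeta(t_{j+1})\ge R_{j+1}$, and
\[
\varrho(x(t))\le4C_1R_{j+1}\le4C_1\zeta(t)\qquad\text{on }[t_j,t_{j+1}].
\]
If these intervals do not cover the domain of $x$, then either some $R_j\le r_L$, or $t_j$ tends to a finite time at which $x=\zero$. In both cases we reach a time at which $\varrho\le r_L$. From then on, repeated use of \eqref{eq:half} gives $\varrho\le2C_1R$ for each fixed $R>r_L$. Letting $R\downarrow r_L$ proves \eqref{eq:est} with $C=4C_1$. \eop

\subsection{Choice of the homogeneous norm}

\begin{corollary}\label{cor:norm}\itshape
Let the gains, $\nu$ and $\Delta$ be as in Theorem \ref{thm:rob}, and let $\mu\in[-1/2,\nu]$. Let $\|\cdot\|_{\dn}$ be any $\dn$-homogeneous norm such that, for some $h>0$,
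\begin{equation}\label{eq:dist}
|\mu|\,\max_{\xi\in\mathcal E_h}\big|\ln\|\xi\|_{\dn}\big|\le\Delta .
\end{equation}
Then the loop \eqref{eq:model}, \eqref{eq:hPID} is globally asymptotically stable. It is finite-time stable if $\mu<0$ and nearly fixed-time stable if $\mu>0$.
\end{corollary}
\textbf{Proof.} Take $\sigma(r)=(r/h)^\mu$. The ratio $\theta=\|\xi\|_{\dn}^\mu/\sigma(N(\xi))$ is invariant under $\dn$ and equals $\|\xi\|_{\dn}^\mu$ on $\mathcal E_h$. So $|\ln\theta|\le\Delta$, and Theorem \ref{thm:rob} applies with $f=0$ and $L=r_L=0$. The claims follow by integrating $\dot\zeta=-\gamma h^{-\mu}\zeta^{1+\mu}$. \eop

For a matched norm, the left side of \eqref{eq:dist} is zero at every degree. It is also small for small degrees. A homogeneous norm depends on $\mu$ through the dilation, so a small-degree statement concerns a family of norms, such as $\gamma_1|x_1|^{1/(1-\mu)}+\gamma_2|x_2|$ with fixed $\gamma_1,\gamma_2>0$. If the family stays bounded and bounded away from zero on $\mathcal E_1$ as $\mu\to0$, then \eqref{eq:dist} holds for small $|\mu|$. This is \cite[Theorem 1]{LCP}, with the uniformity in $\mu$ made explicit. The next result shows that no bound on $|\mu|$ works for all norms at once.

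\begin{theorem}\label{thm:bad}\itshape
For all $\kp,\kd,\ki>0$ and every nonzero $\mu\in[-1/2,1)$, there is a $\dn$-homogeneous norm for which the loop \eqref{eq:model}, \eqref{eq:hPID} has unbounded solutions starting in every neighborhood of the origin.
\end{theorem}
\textbf{Proof.} We construct an expanding half-turn with a time-dependent gain $w$, and then realize this gain by a norm. Fix $\bar Z>1$ with $\bar Z>(4+3\bar Z)^{(1+\mu)/2}$, which is possible because $\mu<1$. For $Z\in[1,\bar Z]$, consider the reference motion
\[
\xi(0)=(0,1)^\top,\qquad\dot x_1=x_2,\qquad\dot x_2=1\ \text{ for }t<1,\qquad\dot x_2=-Z\ \text{ for }t>1 .
\]
It avoids $\xi=\zero$, passes through $(3/2,2)^\top$ at $t=1$, and returns transversally to $x_1=0$ with $x_2=-\sqrt{4+3Z}$.

Let $n(\xi)$ be a matched norm, and let $\varphi\ge0$ be smooth, supported in $[0,1]$, with $\int\varphi^3=1$. For small $\tau>0$, solve \eqref{eq:loop} from $x(0)=(0,1,1)^\top$ with
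\[
w=\tau\,n(\xi)^\mu+\beta(t),\qquad\beta(t)=\Big(\frac{2(1+Z)}{3\ki\tau}\Big)^{1/3}\varphi\Big(\frac{t-1}{\tau}\Big).
\]
Consider a bounded time interval, and a compact neighborhood of the reference curves that excludes $\zero$. While $\xi$ stays in this neighborhood, the integrals of $w$, $w^2$ and $|w^3-\beta^3|$ are $O(\tau^{1/3})$, and $\ki\int\beta^3=2(1+Z)/3$. So $x_3$ is bounded, and $\xi$ changes by $o(1)$ on $[1,1+\tau]$ as $\tau\to0$. It follows that $x_3=1+o(1)$ before this interval and $x_3=-Z+o(1)$ after it. Hence $\xi$ stays in the neighborhood and converges uniformly to the reference motion. All these limits are uniform in $Z$.

For small $\tau$, the first return time $T$ to $x_1=0$ therefore depends continuously on $Z$, and
\[
x_3(T)+|x_2(T)|^{1+\mu}=-Z+(4+3Z)^{(1+\mu)/2}+o(1).
\]
This expression is positive at $Z=1$ and negative at $Z=\bar Z$. Choose $Z$ so that it vanishes. Then
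\begin{equation}\label{eq:return}
x(T)=-\tilde\dn(\ln\lambda)\,x(0),\qquad\lambda=|x_2(T)|>2 .
\end{equation}

We claim that $J=x_2^2-(1-\mu)x_1\dot x_2$ is positive on $[0,T]$ for small $\tau$. On $[0,1+\tau]$ we have $x_1,x_2\ge0$, so $\dot x_2\le x_3\le1$. Also $x_2^2=1+2x_1+o(1)$ there, so $J\ge1+(1+\mu)x_1+o(1)>0$. On $[1+\tau,T]$ we have $\dot x_2=-Z+o(1)<0$, $x_1\ge0$ and $\xi\ne\zero$, so again $J>0$.

The orbits of $\dn$ in the half-plane $x_1>0$ are the level sets of $x_2x_1^{-1/(1-\mu)}$. Along our solution, the derivative of this function has the sign of $-J$. So it decreases strictly from $+\infty$ to $-\infty$ on $(0,T)$, and the arc meets each orbit exactly once. Hence there is a continuous, positive, $\dn$-invariant function $\Theta$ on $x_1>0$ with
\[
\Theta(\xi(t))=w(t)/n(\xi(t))^\mu .
\]
It equals $\tau$ on all orbits not met during $[1,1+\tau]$. So it extends to an even continuous function on $\R^2\setminus\{\zero\}$, bounded and bounded away from zero.

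Now $\|\xi\|_{\dn}=\Theta(\xi)^{1/\mu}n(\xi)$ is a $\dn$-homogeneous norm, and $x(t)$ solves the corresponding hPID loop on $[0,T]$. That loop is odd and homogeneous. By \eqref{eq:return}, the solution continues through the points $(-1)^j\tilde\dn(j\ln\lambda)x(0)$, $j\ge1$, so it is unbounded. Its dilated copies start arbitrarily close to the origin. \eop

\section{Application to the error model of a manipulator joint}

In \cite{LCP}, feedback linearization reduces each joint of a manipulator to a disturbed double integrator. The disturbance of a joint is generally not constant, and the compensation may be imperfect. We therefore consider the scalar model
\begin{equation}\label{eq:joint}
\ddot\epsilon=u+f(t,\epsilon,\dot\epsilon)+p(t).
\end{equation}
Here $p$ is Lipschitz with constant $L$, and $f$ is measurable in $t$ and continuous in $(\epsilon,\dot\epsilon)$, with
\begin{equation}\label{eq:f}
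|f|\le\ell\Big(|\epsilon|+|\dot\epsilon|+|\epsilon|^{\frac{1+\nu}{1-\nu}}+|\dot\epsilon|^{1+\nu}\Big)
\end{equation}
for some $\ell\ge0$ and $\nu\in[1/2,1)$. Taking $\nu$ close to $1$ allows any polynomial growth in the position error and any power below two in the velocity error.

\begin{corollary}\label{cor:fix}\itshape
Let positive gains satisfy \eqref{eq:RH}, and let $\gamma,\Delta$ be given by Theorem \ref{thm:rob}. Apply the control law \eqref{eq:hPID} to \eqref{eq:joint}, \eqref{eq:f}, with $w$ defined by \eqref{eq:N} and
\[
\sigma(r)=\alpha\big(r^{-1/2}+r^{\nu}\big),\qquad\alpha\ge\max\Big\{\frac1\omega,\ \frac{4\ell}{\Delta},\ \sqrt{\frac L\Delta}\Big\}.
\]
Then the control signal is continuous. For all initial values of the plant and the integrator,
\[
\epsilon(t)=\dot\epsilon(t)=0\quad\text{and}\quad u(t)=-p(t)\qquad\text{for all }t\ge\frac{4}{\gamma\alpha}.
\]
\end{corollary}
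\textbf{Proof.} The closed loop is \eqref{eq:pert} with $\theta=1$, and $u$ is continuous by \eqref{eq:bounds}. Since $\sigma(r)\ge\alpha\max\{1,r^\nu\}$ and $\alpha\omega\ge1$, we have $|x_1|\le\min\{N,N^{1-\nu}\}$ and $|x_2|\le N$. Each of the four terms in \eqref{eq:f} is thus at most $\max\{N,N^{1+\nu}\}\le\psi(N)/\alpha$, so \eqref{eq:size} holds. Moreover, $\Delta\,r\sigma(r)^2\ge\Delta\alpha^2\ge L$ for all $r>0$, so $r_L=0$.

By \eqref{eq:est}, solutions are bounded, hence defined for all $t\ge0$, and $x$ vanishes once $\zeta$ does. This happens no later than
\[
\frac1\gamma\int_0^\infty\frac{dr}{\psi(r)}\le\frac1{\gamma\alpha}\Big(\int_0^1r^{-1/2}dr+\int_1^\infty r^{-1-\nu}dr\Big)\le\frac4{\gamma\alpha}.
\]
Finally, $x=\zero$ implies $u=-p$. \eop

\section{Conclusion}

For the double integrator with a constant disturbance, the hPID with positive gains and a matched norm has exactly the stability region of the linear PID, at every degree in $[-1/2,1)$. Other norms are admissible when the product of $|\mu|$ and their logarithmic distance from a matched norm is small, while some norm is destabilizing at each nonzero degree. With two degrees and a large enough scaling parameter, the same gains give fixed-time rejection of Lipschitz disturbances. Numerical values of $\Delta$ and $\gamma$, measurement noise, and uncompensated coupling between joints are not treated here.

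\end{document}
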